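\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Sharp growth estimates on optimal transport maps via comparison with singular transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove sharp versions of the growth estimates of \cite{Fat} on the Brenier map $T$. When the source density is bounded below and the target density is bounded above by given positive continuous integrable functions, the first of mass less than one, we identify the set of possible values of $T(x)$, up to its boundary. For polynomial bounds, we deduce an explicit estimate whose leading constant is $e$ times that of the radial model, for all dimensions and exponents, and we show that no smaller universal factor is possible. When only a tail bound on the target is known, and the gradient of the log-density of the source is $O((1+|x|)^{-1})$ in dimension $d \geq 2$, we find the optimal estimate, up to multiplying the tail bound by a dimension-dependent constant.
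\end{abstract}

\section{Introduction}

This work is about how large the Brenier map $T$ between two probability measures $\mu$ and $\nu$ on $\R^d$ can be at a given point, when we only know a lower bound on $\mu$ and an upper bound on $\nu$. Such estimates are a substitute for Caffarelli's contraction theorem \cite{Caf} when its convexity assumptions fail, and they are the first step in several proofs of Lipschitz bounds \cite{CF, CFS, AF}.

Colombo and Fathi \cite{CF} obtained growth estimates for a Gaussian source from monotonicity and concentration. Carlier, Figalli and Santambrogio \cite{CFS} treated densities $V^{-d}$ and $W^{-d}$ through the Monge-Amp\`ere equation. Fathi \cite{Fat} then proved the general bound
\begin{equation} \label{eq_fathi}
|T(x)| \leq 3\psi^{-1}\big(\mu(B(x + 2\lambda u, \lambda))\big), \qquad u = T(x)/|T(x)|, \quad \lambda > 0,
\end{equation}
where $\psi$ is a continuous decreasing upper bound on the tail of $\nu$. He deduced logarithmic estimates for light-tailed targets, and showed that if
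\begin{equation} \label{eq_poly}
V(x) \leq L(1 + |x|^q), \qquad W(y) \geq M(1 + |y|^p), \qquad p, q > 1,
\end{equation}
then $|T(x)| \leq C(1+|x|)^\kappa$ with $\kappa = (q-1)/(p-1)$ and a constant depending on all the parameters. Ammari and Figalli \cite{AF} used \eqref{eq_fathi} to get linear growth with a dimension-free constant, for densities comparable to Student laws whose tail indices are at least the dimension, the target having the lighter tail. Finer information is known under stronger assumptions, such as moduli of smoothness and convexity for the log-densities \cite{GS}, or regular variation of both measures \cite{dVS}.

Our purpose is to find the best estimates that the one-sided assumptions of \cite{Fat} allow. There are three main results.

\begin{itemize}
\item Suppose that $\mu \geq f_0dx$ and $\nu \leq g_0dy$, with $f_0, g_0$ positive, continuous and integrable, and $\int f_0 < 1$. Theorem \ref{thm_range} shows that the closure of the set of possible values of $T(x)$ is a convex body, given by a single transport problem in which all the missing mass is placed at $x$. This is the optimal bound at every point and in every dimension.

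\item Under \eqref{eq_poly}, Theorem \ref{thm_poly} gives
$$|T(x)| \leq e\, c_*\Big(|x| + \frac{5q}{q-1}\Big)^{\kappa},$$
where $c_*|x|^{\kappa-1}x$ is the radial map from $(L|x|^q)^{-d}dx$ onto $(M|y|^p)^{-d}dy$. At infinity, $e$ can be replaced by $(1+1/\kappa)^\kappa$. Theorem \ref{thm_sharp} shows that, for each $\kappa$, this is the best factor that is valid in all dimensions. An argument that sees the target only through its tail, as \eqref{eq_fathi} does, cannot give a dimension-free factor.

\item Suppose that $d \geq 2$, that $\mu = V^{-d}dx$ with $|\nabla \log V| \leq A(1+|x|)^{-1}$, and that only a tail bound $\psi$ on $\nu$ is known. Theorem \ref{thm_tail} determines the largest possible value of $|T(x)|$ for every $\psi$, up to multiplying $\psi$ by a constant depending on $d$ and $A$. This yields the optimal leading constants in the logarithmic estimates of \cite{Fat}.
\end{itemize}

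The first two results rest on a comparison principle for potentials. Its proof adapts the lemma of Alexandrov that McCann used to prove uniqueness of monotone maps \cite{McC}. A closely related principle, for general costs on compact spaces and a common target, is due to L\'eger and Sylvestre \cite{LS}. Solutions with an isolated singularity were shown to be extremal in a different problem, Alexandrov's estimate for the Dirichlet problem, by Jin, Tu and Xiong \cite{JTX}.

Below, the value of $C$ may vary between occurrences, and $\asymp$ denotes equality up to such a factor. We write $\omega_d$ for the volume of the unit ball.

\section{The general framework}

We shall use the Brenier-McCann theorem \cite{Bre, McC} in the following form.

\begin{thm} \label{thm_mccann}
Let $\mu, \nu$ be finite measures on $\R^d$ with the same mass, and assume that $\mu$ has an almost everywhere positive density. There is a convex function $\varphi : \R^d \to \R$, unique up to an additive constant, such that $T = \nabla \varphi$ sends $\mu$ onto $\nu$.
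\end{thm}

We call $\varphi$ the potential from $\mu$ to $\nu$. Where it is not differentiable, $T(x)$ stands for an arbitrary element of $\partial \varphi(x)$, and our upper bounds hold for all of them. Recall that the Legendre transform satisfies $\varphi(z) + \varphi^*(y) \geq \langle z, y \rangle$, with equality if and only if $y \in \partial \varphi(z)$, or equivalently $z \in \partial \varphi^*(y)$.

We start with the form of the monotonicity argument of \cite{CF, Fat} that we need. The use of cones in this context is classical, see for example \cite[Lemma 4.1]{AG}. For $u \in \bS^{d-1}$, let
$$\cC(x,u,t) = \{z; \ \langle z-x, u \rangle > t|z-x|\}.$$

\begin{lem} \label{lem_cone}
If $T(x) = su$ with $u \in \bS^{d-1}$ and $0 < r < s$, then $\nu(|y| > r) \geq \mu(\cC(x,u,r/s))$.
\end{lem}

\begin{proof}
For $z$ in the cone, monotonicity gives $\langle T(z), z-x \rangle \geq \langle T(x), z-x \rangle > r|z-x|$, and so $|T(z)| > r$.
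\end{proof}

The open ball $B(x+2\lambda u, \lambda)$ lies in $\cC(x,u,\sqrt{3}/2)$, so this contains \eqref{eq_fathi}, with $2/\sqrt{3}$ instead of $3$. It also gives a short proof of the following standard stability property.

\begin{lem} \label{lem_stab}
Let $\mu_j \to \mu$ and $\nu_j \to \nu$ be weakly convergent sequences of probability measures, where $\mu_j$ and $\mu$ have positive densities. Normalize the potentials to vanish at the origin. Then $\varphi_j \to \varphi$ locally uniformly, and $T_j(z) \to T(z)$ wherever $\varphi$ is differentiable.
\end{lem}

\begin{proof}
Suppose that, along a subsequence, $z_j \to z$, $|T_j(z_j)| \to \infty$ and $T_j(z_j)/|T_j(z_j)| \to u$. For large $j$, Lemma \ref{lem_cone} gives $\nu_j(|y| > |T_j(z_j)|/2) \geq \mu_j(B(z+2u,1))$. The right-hand side stays away from zero, which contradicts the tightness of $(\nu_j)$. Hence the $\varphi_j$ are locally equi-Lipschitz.

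Let $\tilde\varphi$ be the locally uniform limit of a subsequence. Along it, $T_j(z_j) \to \nabla \tilde\varphi(z)$ whenever $z_j \to z$ and $\tilde\varphi$ is differentiable at $z$, as we see by passing to the limit in the subgradient inequality. By Skorokhod's representation, $\nabla \tilde\varphi$ sends $\mu$ onto $\nu$, and so $\tilde\varphi = \varphi$.
\end{proof}

The next lemma is the comparison principle.

\begin{lem} \label{lem_comp}
Let $\mu, \nu, \varphi$ be as in Theorem \ref{thm_mccann}, and let $x \in \R^d$. Let $v : \R^d \to \R$ be convex, and let $\mu', \nu'$ be the marginals of a finite measure concentrated on $\{(z,y); \ y \in \partial v(z)\}$. If $\mu' \leq \mu$ on $\R^d \setminus \{x\}$ and $\nu \leq \nu'$, then
$$\varphi(z) - \varphi(x) \leq v(z) - v(x) \quad \forall z \in \R^d.$$
In particular, $\partial \varphi(x) \subset \partial v(x)$.
\end{lem}

\begin{proof}
Let $h = \varphi - v$. We may assume that $h(x) = 0$. For $t > 0$, set
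$$\Omega_t = \{z; \ h(z) > t\}, \qquad \Omega_t^* = \{y; \ v^*(y) > \varphi^*(y) + t\}.$$
If $y \in \partial \varphi(z)$, then $\varphi^*(y)$ is finite and
\begin{equation} \label{eq_young}
v^*(y) \geq \langle z, y \rangle - v(z) = \varphi^*(y) + h(z),
\end{equation}
with equality if and only if $y \in \partial v(z)$. Therefore $\Omega_t \subset T^{-1}(\Omega_t^*)$. In the same way, if $y \in \partial v(z)$ then $v^*(y) \leq \varphi^*(y) + h(z)$, so that $y \in \Omega^*_t$ forces $z \in \Omega_t$. Hence $\nu'(\Omega_t^*) \leq \mu'(\Omega_t)$. Since $x \notin \Omega_t$, we get
$$\mu(T^{-1}(\Omega_t^*)) = \nu(\Omega_t^*) \leq \nu'(\Omega_t^*) \leq \mu'(\Omega_t) \leq \mu(\Omega_t).$$
It follows that $N_t = T^{-1}(\Omega_t^*) \setminus \Omega_t$ is negligible for $\mu$, and thus for the Lebesgue measure.

Consider a point $z$ with $h(z) > 0$, at which $\varphi$ and $v$ are differentiable, and which belongs to no $N_t$ with $t$ rational. If \eqref{eq_young} were strict for $y = T(z)$, then $z$ would belong to $N_t$ for all $t$ slightly larger than $h(z)$. So equality holds, and $\nabla \varphi(z) = \nabla v(z)$. The locally Lipschitz function $\max(h,0)$ thus has zero gradient almost everywhere. Since it vanishes at $x$, it vanishes identically.
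\end{proof}

Let now $f_0, g_0$ be positive continuous functions on $\R^d$. We write $\mu_0 = f_0dx$ and $\nu_0 = g_0dy$, and assume that
$$m = \mu_0(\R^d) \leq 1 \leq n = \nu_0(\R^d) < \infty.$$
A pair of absolutely continuous probability measures is \emph{admissible} if $\mu \geq \mu_0$ and $\nu \leq \nu_0$.

Given $x$, let $w_x$ be the potential from $\nu_0$ to $\mu_0 + (n-m)\delta_x$. The convex function $w_x^*$ is finite $\mu_0$-almost everywhere, hence everywhere. We define
$$K(x) = \partial w_x^*(x) = \{y; \ x \in \partial w_x(y)\}.$$
This set is compact and convex. Up to a null set it consists of the points that are sent to $x$, so $\nu_0(K(x)) = n-m$.

\begin{thm} \label{thm_range}
Let $x \in \R^d$.
\begin{enumerate}
\item For every admissible pair, $T(x) \in K(x)$.
\item If $m < 1$, then for every $y$ in the interior of $K(x)$ there is an admissible pair with positive continuous densities such that $y \in \partial\varphi(x)$.
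\end{enumerate}
In particular, if $m < 1$, the supremum of $|T(x)|$ over admissible pairs is $\max_{y \in K(x)} |y|$.
\end{thm}

The Brenier map between positive continuous densities on $\R^d$ is continuous \cite{CEF}, so the conclusion of part 2 simply reads $T(x) = y$.

\begin{proof}
Part 1 is Lemma \ref{lem_comp}, applied with $v = w_x^*$ and the image of $\nu_0$ by $y \mapsto (\nabla w_x(y), y)$.

For part 2, we smooth out the extremal configuration, and then adjust the position of the atom. Write $K = K(x)$. It has positive measure, hence nonempty interior. Let $t = (n-1)/(n-m) \in [0,1)$ and $g = (1 - t\mathbf{1}_K)g_0$. Then $g$ is a positive probability density, which $\nabla w_x$ sends onto $\mu_0 + (1-m)\delta_x$. Set
$$\zeta_j = (1 - j\dist(\cdot, K))_+, \qquad t_j = \frac{n-1}{\int \zeta_j g_0} \leq t, \qquad g_j = (1 - t_j\zeta_j)g_0.$$
The $g_j$ are positive continuous probability densities, bounded by $g_0$, and $g_j \to g$ pointwise. Let $w_{j,\xi}$ be the potential from $g_jdy$ to $\mu_0 + (1-m)\delta_\xi$. The set $K_{j,\xi} = \{y'; \ \xi \in \partial w_{j,\xi}(y')\}$ is convex, and $\int_{K_{j,\xi}} g_j = 1-m$.

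We claim that there is a $j$ such that $y$ is interior to $K_{j,\xi}$ whenever $|\xi - x| \leq 1/j$. Otherwise there are points $\xi_j \to x$ and unit vectors $u_j$ such that $K_{j,\xi_j} \subset \{y'; \ \langle y'-y, u_j \rangle \leq 0\}$. We pass to a subsequence along which $u_j \to u$. By Lemma \ref{lem_stab}, a point that lies in infinitely many of the $K_{j,\xi_j}$ lies in $K$. It also lies in $H = \{y'; \ \langle y'-y, u \rangle \leq 0\}$. Since $y$ is interior to $K$, the reverse Fatou lemma gives the contradiction
$$1-m \leq \int_{K \cap H} g < \int_K g = 1-m.$$

Fix such a $j$, and let $D$ be the closed ball with center $x$ and radius $1/j$. For $\xi \in D$, the function $w_{j,\xi}$ is affine near $y$, with gradient $\xi$. Let $\rho_\varepsilon$ be a continuous probability density supported in $B(0,\varepsilon)$, and let $w^\varepsilon_\xi$ be the potential from $g_jdy$ to
$$\mu^\varepsilon_\xi = \big(f_0(z) + (1-m)\rho_\varepsilon(z - \xi)\big)dz.$$
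By Lemma \ref{lem_stab} and the compactness of $D$, we can fix $\varepsilon$ so small that $\partial w_\xi^\varepsilon(y) \subset B(\xi, 1/j)$ for all $\xi \in D$. The map $\xi \mapsto x + \xi - \partial w^\varepsilon_\xi(y)$ then sends points of $D$ to nonempty compact convex subsets of $D$. Its graph is closed, again by Lemma \ref{lem_stab}. Kakutani's fixed point theorem provides $\xi$ such that $x \in \partial w_\xi^\varepsilon(y)$. The pair $(\mu_\xi^\varepsilon, g_jdy)$ is admissible, and its potential $\varphi = (w^\varepsilon_\xi)^*$ satisfies $y \in \partial \varphi(x)$.
\end{proof}

When $f_0$ and $g_0$ are radial, we get an explicit bound in which the dimension does not appear. No symmetry is required of $\mu$ and $\nu$.

\begin{cor} \label{cor_radial}
Assume that $f_0$ and $g_0$ are radial, and define $\tau : \R_+ \to \R_+$ by $\nu_0(|y| > \tau(r)) = \mu_0(|z| > r)$. For every admissible pair and every $x \in \R^d$,
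$$|T(x)| \leq \inf_{t > 0} \frac{1}{t}\left(\tau(0)|x| + \int_0^{|x|+t}\tau(r)dr\right) \leq 3\tau(2|x|).$$
\end{cor}

\begin{proof}
The function $\tau$ is continuous and increasing, so $v(z) = \int_0^{|z|}\tau$ is convex. Its gradient sends $\mu_0$ onto the restriction of $\nu_0$ to $\{|y| > \tau(0)\}$, and $\partial v(0) = \{|y| \leq \tau(0)\}$. We can therefore apply Lemma \ref{lem_comp} at the origin, with $\mu' = \mu_0 + (n-m)\delta_0$ and $\nu' = \nu_0$. Normalizing $\varphi(0) = 0$, we get $\varphi \leq v$ and $|T(0)| \leq \tau(0)$. The latter implies $\varphi(x) \geq -\tau(0)|x|$. If $T(x) = |T(x)|u$ with $|u| = 1$, then
$$t|T(x)| \leq \varphi(x+tu) - \varphi(x) \leq \int_0^{|x|+t}\tau(r)dr + \tau(0)|x|.$$
For the second inequality, take $t = |x|$, or let $t \to 0$ if $x = 0$.
\end{proof}

For comparison, if $x \neq 0$, the value $|T(x)| = \tau(|x|)$ is attained by positive radial densities that agree with $f_0$ outside $B(0,|x|)$ and with $g_0$ outside $B(0,\tau(|x|))$.

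\section{Mass estimates}

\subsection{Cone probabilities}

We write $P(x) = \mu(|z| > |x|)$, and $|\Theta|$ for the surface measure of a Borel set $\Theta \subset \bS^{d-1}$.

\begin{lem} \label{lem_cone_mass}
Let $d \geq 2$, and let $\mu = V^{-d}dx$ be a probability measure, where $V$ is positive, $C^1$, and satisfies
\begin{equation} \label{eq_loglip}
|\nabla \log V(x)| \leq A(1+|x|)^{-1}.
\end{equation}
There is a constant $C = C(d,A)$ such that $\mu(x + \R_+\Theta) \geq |\Theta|P(x)/C$ for all $x$ and $\Theta$. If moreover $\langle \theta, x \rangle \geq -|x|/3$ for all $\theta \in \Theta$, then $\mu(x + \R_+\Theta) \leq C|\Theta|P(x)$.
\end{lem}

\begin{proof}
Let $f = V^{-d}$ and $F(t) = f(te_1)$. Two points with $|z| \leq |z'| \leq 3|z|$ are joined by a path of length at most $(\pi+2)|z|$ that stays outside $B(0,|z|)$, so $f(z) \asymp f(z')$. In particular $P(x) \asymp \int_{|x|}^\infty F(t)t^{d-1}dt$. On the other hand,
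$$\mu(x + \R_+\Theta) = \int_\Theta \int_0^\infty f(x+t\theta)t^{d-1}dt\, d\theta.$$
For $t \geq 2|x|$ we have $t/2 \leq |x+t\theta| \leq 3t/2$, so $f(x+t\theta) \asymp F(t/2)$. Integrating over this range gives the lower bound.

If $\langle \theta, x \rangle \geq -|x|/3$, then for all $t > 0$
$$(|x|+t)^2 \geq |x+t\theta|^2 \geq |x|^2 + t^2 - \tfrac{2}{3}t|x| \geq \tfrac{1}{3}(|x|+t)^2.$$
Hence $f(x+t\theta)t^{d-1} \leq CF(|x|+t)(|x|+t)^{d-1}$, which gives the upper bound.
\end{proof}

\subsection{Tails of polynomial densities}

Assumption \eqref{eq_poly} says that the pair $(V^{-d}dx, W^{-d}dy)$ is admissible for
\begin{equation} \label{eq_f0g0}
f_0(x) = L^{-d}(1+|x|^q)^{-d}, \qquad g_0(y) = M^{-d}(1+|y|^p)^{-d}.
\end{equation}
We introduce the tail indices $a, b$ and the constants
\begin{equation} \label{eq_const}
a = d(q-1), \quad b = d(p-1), \quad \kappa = \frac{a}{b}, \quad c_* = \Big(\frac{\kappa L^d}{M^d}\Big)^{1/b}, \quad \Lambda_\kappa = \Big(1 + \frac{1}{\kappa}\Big)^\kappa.
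\end{equation}
The measures $(L|x|^q)^{-d}dx$ and $(M|y|^p)^{-d}dy$ give to the complement of $B(0,r)$ the masses $d\omega_dL^{-d}r^{-a}/a$ and $d\omega_dM^{-d}r^{-b}/b$. So the map $c|x|^{\kappa-1}x$ sends the first measure onto $(c/c_*)^b$ times the second. Note also that $\Lambda_\kappa$ increases from $1$ to $e$, with $\Lambda_1 = 2$.

\begin{lem} \label{lem_tau}
For the functions \eqref{eq_f0g0}, assumed to satisfy $m \leq 1 \leq n$, we have $\tau(r) \leq c_*(r+\ell)^\kappa$ for all $r \geq 0$, where $\ell = 3q/(q-1)$.
\end{lem}

\begin{proof}
Let $\rho = r + q/(q-1) \geq 1$ and $\zeta = ((q-1)\rho)^{-1} \leq 1$. For $t \geq \rho$ we have $(1+t^{-q})^d \leq e^{d/\rho} = e^{a\zeta}$. Moreover $\rho e^\zeta \leq \rho(1+2\zeta) \leq r + \ell$. Therefore
$$\mu_0(|z| > r) \geq \frac{d\omega_d}{L^d}\int_\rho^\infty \frac{t^{-a-1}}{(1+t^{-q})^d}dt \geq \frac{d\omega_d}{aL^d}(\rho e^\zeta)^{-a} \geq \frac{d\omega_d}{aL^d}(r+\ell)^{-a}.$$
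The left-hand side equals $\nu_0(|y| > \tau(r))$, which is at most $d\omega_dM^{-d}\tau(r)^{-b}/b$.
\end{proof}

\section{Sharp growth estimates}

\subsection{Targets with a tail bound}

Let $\psi : (0,\infty) \to \R_+$ be non-increasing and vanish at infinity. For a given source, we denote by $G_\psi(x)$ the supremum of $|T(x)|$ over all targets such that $\nu(|y| > r) \leq \psi(r)$ for all $r > 0$. This is the best bound that can be deduced from the information used in \eqref{eq_fathi}. It turns out that $3\psi^{-1}$ should be replaced by
$$\Gamma_\psi(\varepsilon) = \sup\left\{s \geq 0; \ \psi(r) \geq \varepsilon(1 - r/s)^{(d-1)/2} \text{ for all } 0 < r < s\right\}.$$

\begin{thm} \label{thm_tail}
Let $d \geq 2$, and assume that $\mu = V^{-d}dx$ satisfies \eqref{eq_loglip}. There is a constant $C$, depending only on $d$ and $A$, such that for every $\psi$ and every $x \in \R^d$,
$$\Gamma_\psi(CP(x)) \leq G_\psi(x) \leq \Gamma_\psi(P(x)/C).$$
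In particular, if $\psi(r) = B\exp(-(r/\sigma)^\beta)$ with $B, \sigma, \beta > 0$, then as $|x| \to \infty$,
\begin{equation} \label{eq_second}
\left(\frac{G_\psi(x)}{\sigma}\right)^\beta = \log\frac{1}{P(x)} + \frac{d-1}{2}\log\log\frac{1}{P(x)} + O(1).
\end{equation}
\end{thm}

\begin{proof}
Let $k = (d-1)/2$. For $0 < \eta \leq 2$, the cap $\{\theta; \ \langle \theta, u \rangle > 1-\eta\}$ has measure $\asymp \eta^k$. If $s = |T(x)|$ and $0 < r < s$, Lemmas \ref{lem_cone} and \ref{lem_cone_mass} give $\psi(r) \geq P(x)(1-r/s)^k/C$. This is the upper bound.

For the lower bound, write $x = |x|u$ with $|u| = 1$, let $s > 0$, and consider the convex function
$$\varphi(z) = \frac{s}{4}\big(3\langle z-x, u \rangle + |z-x|\big)_+.$$
We have $su \in \partial \varphi(x)$. Let $\nu$ be the image of $\mu$ by $\nabla \varphi$. At the point $x + t\theta$, the gradient vanishes if $\langle \theta, u \rangle < -1/3$. If $\langle \theta, u \rangle > -1/3$, then
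$$|\nabla \varphi(x+t\theta)|^2 = \frac{s^2}{16}|3u+\theta|^2 = s^2\Big(1 - \frac{3}{8}(1 - \langle \theta, u \rangle)\Big).$$
Thus $\nu(|y| > s) = 0$. For $0 < r < s$, the inequality $|\nabla \varphi(x+t\theta)| > r$ requires both $\langle \theta, u \rangle \geq -1/3$ and $1 - \langle \theta, u \rangle < 6(1-r/s)$. By Lemma \ref{lem_cone_mass},
$$\nu(|y| > r) \leq CP(x)(1-r/s)^k.$$
So $\nu$ satisfies the tail bound as soon as $s$ belongs to the set defining $\Gamma_\psi(CP(x))$.

Finally, let $\psi(r) = B\exp(-(r/\sigma)^\beta)$, and assume that $H = \log(B/\varepsilon)$ is large. Setting $\eta = 1-r/s$, we have
$$\left(\frac{\Gamma_\psi(\varepsilon)}{\sigma}\right)^\beta = \inf_{0 < \eta < 1}\frac{H + k\log(1/\eta)}{(1-\eta)^\beta}.$$
The choice $\eta = 1/H$ gives $H + k\log H + O(1)$. Conversely, since $(1-\eta)^{-\beta} \geq 1+\beta\eta$, the ratio is at least $H + k\log H + (\beta\eta H - k\log(\eta H))$, and the last term is bounded below. This proves \eqref{eq_second}.
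\end{proof}

Recall that if $\nu$ is $\sigma^2$-subgaussian, then $\nu(F \geq \int Fd\nu + r) \leq \exp(-r^2/(2\sigma^2))$ for all $1$-Lipschitz $F$ and all $r \geq 0$. Exponential concentration with parameters $(c,\sigma)$ is the same inequality with right-hand side $c\exp(-r/\sigma)$.

\begin{cor}
Under the assumptions of Theorem \ref{thm_tail}, we have $A > 1$, and as $|x| \to \infty$:
\begin{enumerate}
\item if $\nu$ is $\sigma^2$-subgaussian, $|T(x)| \leq (1+o(1))\,\sigma\sqrt{2(A-1)d\log|x|}$;
\item if $\nu$ has exponential concentration with parameters $(c,\sigma)$, $|T(x)| \leq (1+o(1))\,\sigma(A-1)d\log|x|$;
\item if $\nu$ is isotropic and log-concave, $|T(x)| \leq (1+o(1))(A-1)d\log|x|$.
\end{enumerate}
These constants are optimal for every $d \geq 2$ and $A > 1$, provided that $c \geq e$ in the second case.
\end{cor}

The corresponding leading terms in \cite[Theorems 4.1 and 4.2, Corollary 4.3]{Fat} are $3\sigma\sqrt{2Ad\log|x|}$, $6\sigma Ad\log|x|$ and $Cd\sqrt{\log d}\log|x|$.

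\begin{proof}
Integrating \eqref{eq_loglip} gives $V(z) \leq V(0)(1+|z|)^A$. Hence $A > 1$, and $\log(1/P(x)) \leq (A-1)d\log|x| + O(1)$. In the first two cases, taking $F(y) = |y|$ shows that for any $\sigma' > \sigma$ the tail of $\nu$ is bounded by $B\exp(-r^2/(2\sigma'^2))$, respectively $B\exp(-r/\sigma')$, for some $B$. In the third case, we have $\nu(|\langle y, \theta \rangle| > r) \leq e^{1-r}$ for all unit vectors $\theta$ \cite[Lemma 5.7]{LV}. A union bound over a fine net of the sphere gives the tail bound $B\exp(-r/\sigma')$ for any $\sigma' > 1$. The estimates then follow from \eqref{eq_second}.

For optimality, take $V$ proportional to $(1+\sqrt{1+|x|^2})^A$, which satisfies \eqref{eq_loglip}. If $\rho(R) = \sup_{|x| \leq R}|T(x)|$, then
$$\nu(|y| > \rho(R)) \leq \mu(|z| > R) \leq CR^{-(A-1)d}.$$
This gives matching lower bounds on $\rho(R)$ for the following three targets: the centered Gaussian measure with covariance $\sigma^2 I$, a measure under which $|y|$ is exponential with mean $\sigma$, and a product of centered standard exponential laws. The second one has parameters $(e,\sigma)$, because $F(y) - \int Fd\nu \leq |y| + \sigma$.
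\end{proof}

\subsection{Polynomially decaying densities}

We now turn to the sharp version of \cite[Theorem 4.4]{Fat}. We use the notation \eqref{eq_const}.

\begin{thm} \label{thm_poly}
Let $d \geq 1$, and let $\mu = V^{-d}dx$ and $\nu = W^{-d}dy$ be probability measures, where $V$ and $W$ are positive, measurable, and satisfy \eqref{eq_poly}. Then
$$|T(x)| \leq e\,c_*\Big(|x| + \frac{5q}{q-1}\Big)^\kappa \quad \forall x \in \R^d, \qquad \text{and} \qquad \limsup_{|x| \to \infty}\frac{|T(x)|}{|x|^\kappa} \leq \Lambda_\kappa c_*.$$
\end{thm}

\begin{proof}
We apply Corollary \ref{cor_radial} with $t = (|x|+\ell)/\kappa$, and bound $\tau$ by Lemma \ref{lem_tau}. Since
$$\frac{(|x|+\ell+t)^{\kappa+1}}{(\kappa+1)t} = \Lambda_\kappa(|x|+\ell)^\kappa,$$
we obtain
\begin{equation} \label{eq_precise}
\frac{|T(x)|}{c_*} \leq \Lambda_\kappa(|x|+\ell)^\kappa + \frac{\kappa\ell^\kappa|x|}{|x|+\ell}.
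\end{equation}
The last term is bounded, which proves the second claim.

If $\kappa \geq 1$, then $\Lambda_\kappa \geq 2$ and $(|x|+3\ell/2)^\kappa - (|x|+\ell)^\kappa \geq \kappa\ell^\kappa/2$. So the right-hand side of \eqref{eq_precise} is at most $\Lambda_\kappa(|x|+3\ell/2)^\kappa$. If $\kappa \leq 1$, we write it as $(\Lambda_\kappa + \kappa\eta^\kappa(1-\eta))(|x|+\ell)^\kappa$ with $\eta = \ell/(|x|+\ell)$, and
$$\Lambda_\kappa + \kappa\eta^\kappa(1-\eta) \leq 2 + \Big(\frac{\kappa}{\kappa+1}\Big)^{\kappa+1} \leq \frac{5}{2} < e.$$
As $3\ell/2 \leq 5q/(q-1)$, the first claim follows in both cases.
\end{proof}

The proof in \cite{Fat} uses the assumption on $W$ only through the tail bound $\psi(r) = d\omega_dM^{-d}r^{-b}/b$, and this is not enough for Theorem \ref{thm_poly}. Indeed, let $\mu$ have density $(L|z|^q)^{-d}$ for large $|z|$, and let $\alpha_d$ be the average of $(\theta_1)_+^a$ over the sphere. For large $t$,
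$$\mu(z_1 > t) = \alpha_d\,\mu(|z| > t) = \psi(s), \qquad s = \alpha_d^{-1/b}c_*t^\kappa.$$
The gradient of $s(z_1-t)_+$ thus sends $\mu$ onto a measure that satisfies the tail bound, and it has norm $s$ at points arbitrarily close to $te_1$. For fixed $a$ and $b$, the loss $\alpha_d^{-1/b}$ is of order $d^{\kappa/2}$.

The same method gives a dimension-free bound for perturbations of Student laws with arbitrary tail indices, to be compared with \cite[Proposition 2.3]{AF}. Let $\mathsf{t}_a$ be the law of $NZ$, where $Z$ is a standard Gaussian vector in $\R^d$ and $aN^{-2}$, with $N > 0$, is an independent $\chi^2$ variable with $a$ degrees of freedom.

\begin{cor}
Let $a, b > 0$ and $B \geq 1$. If $\mu$ and $\nu$ are absolutely continuous probability measures with $\mu \geq \mathsf{t}_a/B$ and $\nu \leq B\mathsf{t}_b$, then
$$|T(x)| \leq CB^{2/b}\sqrt{d}\,\big(1 + |x|/\sqrt{d}\big)^{a/b} \quad \forall x \in \R^d,$$
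where $C$ depends only on $a$ and $b$.
\end{cor}

\begin{proof}
We have $\mathbb{P}(N > r) \asymp (1+r)^{-a}$. Uniformly in $d$, the variable $|Z|/\sqrt{d}$ has a bounded moment of order $a$, and it exceeds $1/2$ with probability bounded below. Hence $\mathsf{t}_a(|z| > r\sqrt{d}) \asymp (1+r)^{-a}$, with constants depending only on $a$. For $\mu_0 = \mathsf{t}_a/B$ and $\nu_0 = B\mathsf{t}_b$, this gives $\tau(r\sqrt{d}) \leq CB^{2/b}\sqrt{d}(1+r)^{a/b}$, and we apply Corollary \ref{cor_radial}.
\end{proof}

Since the potential is dominated by the radial one, one might expect the factor $\Lambda_\kappa$ to be an artefact of passing to the gradient. Our last result shows that it is not, and in particular that radial maps are not extremal in high dimension.

\begin{thm} \label{thm_sharp}
Let $a, b, \varepsilon > 0$. For $d \geq 1$, let $q = 1+a/d$ and $p = 1+b/d$, and let $L, M$ be any constants for which the functions \eqref{eq_f0g0} satisfy $\int f_0 < 1 < \int g_0$.
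\begin{enumerate}
\item For every $d$, there are positive continuous probability densities $V^{-d}$ and $W^{-d}$ satisfying \eqref{eq_poly} such that $\lim_{|x| \to \infty}|T(x)|/|x|^\kappa \geq (1-\varepsilon)c_*$.
\item If $d \geq d_0(a,b,\varepsilon)$, there are such densities for which $\limsup_{|x| \to \infty}|T(x)|/|x|^\kappa \geq (\Lambda_\kappa-\varepsilon)c_*$.
\end{enumerate}
Consequently, in Theorem \ref{thm_poly}, $\Lambda_\kappa$ cannot be replaced by a smaller function of $\kappa$, nor $e$ by a smaller universal constant.
\end{thm}

\begin{proof}
Let $\delta \in (0,1)$ and $c = (1+\delta)^{-2/b}c_*$.

\medskip
\emph{Step 1: a radial pair.} Take $R$ large, and let $R' = cR^\kappa$. Since $\int f_0 < 1 < \int g_0$, there are positive continuous radial probability densities $f \geq f_0$ and $g_1 \leq g_0$ such that
$$f(x) = (L|x|^q)^{-d} \text{ for } |x| \geq R, \qquad g_1(y) = \frac{(M|y|^p)^{-d}}{(1+\delta)^2} \leq \frac{g_0(y)}{1+\delta} \text{ for } |y| \geq R'.$$
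The Brenier map from $f$ to $g_1$ is radial. Comparing tails, we see that it equals $c|x|^{\kappa-1}x$ for $|x| \geq R$. For small $\delta$, this proves part 1.

Let $\gamma = 1+1/\kappa$ and $w_0(y) = |y|^\gamma/\gamma$. The potential $w_1$ from $g_1$ to $f$ is $C^1$ and strictly convex, and we can normalize it so that $w_1(y) = cw_0(y/c)$ for $|y| \geq R'$.

\medskip
\emph{Step 2: a perturbation of $w_0$.} Following Theorem \ref{thm_range}, we shall squeeze a large convex set towards the single point $e_1$. Fix $0 < s < \Lambda_\kappa = \gamma^\kappa$, so that $\eta = (s - s^\gamma/\gamma)/2$ is positive. Let
$$\lambda(y) = y_1 - w_0(y) - \eta, \qquad D = \{\lambda \geq 0\} \subset \{\eta \leq |y| \leq \Lambda_\kappa\}.$$
Note that $\lambda(se_1) = \eta$. Let $\chi$ be a smooth convex function on $\R$ that vanishes on $(-\infty, 0]$, with $\chi' \leq 1-\delta$ and $\chi'(\eta) = 1-\delta$. We set $w = w_0 + \chi(\lambda)$. Writing $t = \chi'(\lambda(y))$, we have for $y \neq 0$
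$$\nabla w = (1-t)\nabla w_0 + te_1, \qquad \nabla^2w = (1-t)\nabla^2w_0 + \chi''(\lambda)\nabla\lambda\otimes\nabla\lambda.$$
In particular $\nabla^2w$ is positive definite. We claim that if $d$ is large enough, depending only on $a, b, s, \delta$ and $\chi$, then
\begin{equation} \label{eq_J}
J := \frac{|\nabla w|^{-d-a}\det\nabla^2w}{|\nabla w_0|^{-d-a}\det\nabla^2w_0} \leq 1+\delta \quad \text{on } \R^d\setminus\{0\}.
\end{equation}

Outside $D$ we have $J = 1$. The eigenvalues of $\nabla^2w_0$ are $|y|^{\gamma-2}$ and $(\gamma-1)|y|^{\gamma-2}$. So on $D$, both $|\nabla\lambda|$ and the operator norm of $(\nabla^2w_0)^{-1}$ are bounded independently of $d$. Since $1-t \geq \delta$, the formula for the determinant of a rank one perturbation gives
$$\det\nabla^2w \leq (1-t)^d(1+C\chi''(\lambda))\det\nabla^2w_0,$$
with $C$ independent of $d$. On $D$ we also have $y_1/|y| \geq |y|^{\gamma-1}/\gamma = |\nabla w_0|/\gamma$, and hence
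$$|\nabla w| \geq \langle \nabla w, y/|y| \rangle \geq (1-t+t/\gamma)|\nabla w_0| \geq (1-t)(1+t/\gamma)|\nabla w_0|.$$
Therefore $J \leq J_d(\lambda)$ on $D$, where
$$J_d(r) = \frac{1+C\chi''(r)}{(1-\chi'(r))^a(1+\chi'(r)/\gamma)^d}, \qquad r \in [0,\Lambda_\kappa].$$
If $\chi'(r) > 0$, then $J_d(r)$ decreases to $0$ as $d \to \infty$. If $\chi'(r) = 0$, then $\chi'$ is minimal at $r$, so $\chi''(r) = 0$ and $J_d(r) = 1$. By Dini's theorem, $\max(J_d,1)$ converges uniformly to $1$, which proves \eqref{eq_J}.

\medskip
\emph{Step 3: repeating the perturbation at infinitely many scales.} Choose $\rho_j \to \infty$ such that the annuli $E_j = \{c\rho_j\eta \leq |y| \leq c\rho_j\Lambda_\kappa\}$ are disjoint and contained in $\{|y| > R'\}$. Let
$$w_2(y) = w_1(y) + \sum_j c\rho_j^\gamma\,\chi\big(\lambda(y/(c\rho_j))\big).$$
Near $E_j$ we have $w_2(y) = c\rho_j^\gamma w(y/(c\rho_j))$, and outside the annuli $w_2 = w_1$. Thus $w_2$ is $C^1$, strictly convex and superlinear, so $\nabla w_2$ is a homeomorphism of $\R^d$. It agrees with $\nabla w_1$ near $\{|y| \leq R'\}$, and it restricts to a smooth diffeomorphism from $\{|y| > R'\}$ onto $\{|x| > R\}$.

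Its inverse $T = \nabla w_2^*$ is then the Brenier map from $f$ onto a positive continuous probability density $g$, which equals $g_1$ outside the annuli. On $E_j$, since $qd = d+a$, the change of variables formula and \eqref{eq_J} give
$$g(y) = f(\nabla w_2(y))\det\nabla^2w_2(y) = J(y/(c\rho_j))\,g_1(y) \leq (1+\delta)g_1(y) \leq g_0(y).$$
Hence $V = f^{-1/d}$ and $W = g^{-1/d}$ satisfy \eqref{eq_poly}. Finally, $T(x_j) = c\rho_jse_1$ at the points
$$x_j = \rho_j^{1/\kappa}\nabla w(se_1) = \rho_j^{1/\kappa}(1-\delta+\delta s^{1/\kappa})e_1,$$
which tend to infinity, and
$$\frac{|T(x_j)|}{|x_j|^\kappa} = \frac{s\,c_*}{(1+\delta)^{2/b}(1-\delta+\delta s^{1/\kappa})^\kappa}.$$
Taking $s$ close to $\Lambda_\kappa$ and $\delta$ small, depending only on $a$, $b$ and $\varepsilon$, proves part 2. The last assertion follows, since $\Lambda_\kappa \to e$ as $\kappa \to \infty$.
\end{proof}

In a fixed dimension $d \geq 2$, and when $\int f_0 < 1 < \int g_0$, the optimal bound under \eqref{eq_poly} is given by Theorem \ref{thm_range}, and its leading constant lies between $c_*$ and $\Lambda_\kappa c_*$. We do not have a closed formula for it.

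\begin{thebibliography}{99}

\bibitem{AF} B. Ammari and A. Figalli, A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443 (2026).

\bibitem{AG} M. Avella-Medina and A. Gonz\'alez-Sanz, On the breakdown point of transport-based quantiles. arXiv:2410.16554 (2024).

\bibitem{Bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{Caf} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214 (2000), 547--563.

\bibitem{CFS} G. Carlier, A. Figalli and F. Santambrogio, On optimal transport maps between $1/d$-concave densities. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 43 (2026), 483--500.

\bibitem{CF} M. Colombo and M. Fathi, Bounds on optimal transport maps onto log-concave measures. \emph{J. Differential Equations} 271 (2021), 1007--1022.

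\bibitem{CEF} D. Cordero-Erausquin and A. Figalli, Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39 (2019), 7101--7112.

\bibitem{dVS} C. de Valk and J. Segers, Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061 (2018).

\bibitem{Fat} M. Fathi, Growth estimates on optimal transport maps via concentration inequalities. Preprint (2024); \emph{Ann. Fac. Sci. Toulouse Math.} (2026).

\bibitem{GS} N. Gozlan and M. Sylvestre, Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382 (2025).

\bibitem{JTX} T. Jin, X. Tu and J. Xiong, Extremal Alexandrov estimates: singularities, obstacles, and stability. arXiv:2602.06468 (2026).

\bibitem{LS} F. L\'eger and M. Sylvestre, A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884 (2025).

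\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{McC} R. J. McCann, Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995), 309--323.

\end{thebibliography}

\end{document}
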